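# Additive Models of Polylogarithmic Order are Minimax Optimal on Every Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive model of order $d$ is a sum of functions of $d$ variables each. Such models are usually justified by assuming that the regression function has the same form. Kandasamy and Yu found that they also predict well when it does not, and asked for assumptions under which an order that grows with the sample size $n$ gives fast convergence. In this work, we show that any assumption on the domain that helps nonparametric regression helps additive models equally. For every compact $\mathcal X\subset\mathbb R^D$ of diameter at most one, additive estimators of order $O(\log^5 n\,\log\log n)$ attain the minimax risk of Hölder regression over designs on $\mathcal X$, up to a constant that depends only on the smoothness. The main step is a dimension-free approximation theorem: on a union of $N$ balls of radius $\delta$, every Lipschitz function is uniformly within $O(\delta)$ of an additive function of order $\mathrm{polylog}(N/\delta)$. We also show that order $\log n$ is necessary, and find its exact constant for domains of given box dimension when $D=n^{o(1)}$.

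## 1 Introduction

Suppose we wish to estimate $f(x)=\mathbb E[Y\mid X=x]$ from $n$ independent observations with $X\in\mathbb R^D$. If $f$ has $s$ derivatives and $X$ fills a cube, the best possible squared error decays as $n^{-2s/(2s+D)}$ [2]. A standard remedy is to fit a sum of functions, each involving at most $d$ coordinates.

Kandasamy and Yu [1] made this practical with SALSA, a kernel ridge estimator that sums over all $\binom Dd$ groups of coordinates. In their experiments, intermediate orders did well on non-additive functions, and the best order increased with $n$. Their bound for this case contains an approximation error which they leave uncontrolled. They end by asking for assumptions under which additive models of growing order provably beat the classical lower bounds.

Some assumption is unavoidable, and we place it on the set $\mathcal X$ where the covariates lie. Local averaging converges quickly whenever $\mathcal X$ is covered by few small balls. It is far from clear that additive models can do the same, since membership of a ball depends on all $D$ coordinates jointly. Polynomials of degree $d$ are additive of order $d$, but resolving scale $\delta$ takes degree about $1/\delta$ even on a segment. Axis-parallel trees of depth $d$ are also additive of order $d$, but separating the origin from the $D$ unit coordinate vectors takes depth $D$.

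The **message of this paper** is that, in the minimax sense, Hölder regression never needs interactions of more than polylogarithmic order. We make three contributions.

1. We bound the uniform error of additive approximation on an arbitrary domain, using only its packing number at a single scale (Theorems 2 and 3).
2. We deduce that additive estimators of order $O(\log^5n\,\log\log n)$ are minimax optimal on every domain, with constants free of the domain and of $D$ (Theorem 4).
3. We show that logarithmic order is necessary. For box dimension $m$, $s\le1$ and $\log_2n\le D\le n^{o(1)}$, the critical order is $(\frac m{2s+m}+o(1))\log_2n$ (Theorem 5).

Our estimator uses an additive basis adapted to $\mathcal X$. We do not claim these guarantees for the fixed kernel of [1].

### Related Work

Minimax rates for additive truths are well studied [3], including under dependent designs [4, 5]. For non-additive functions, Hegland and Pestov [6] bound the approximation error under higher order smoothness conditions. Bizeul and Klartag [7] and Biau [8] use low degree expansions under log-concave measures and on the Boolean cube respectively. Sums of functions of projections are studied in [9, 10], where the projections are drawn or chosen by the user. In our setting both the coordinates and the domain are arbitrary.

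Rates for local averaging in terms of covering numbers are classical [11, 12]. Dasgupta and Freund [13] showed that axis-parallel trees can fail to adapt to intrinsic dimension.

The closest earlier results concern finite sets. Every function on $N$ points is additive of order $\log_2N$, which is dual to the support bound for null designs [14]. Wigderson and Yehudayoff [15] give a quantitative construction by repeated halving. These results give no control when each point may be moved arbitrarily within a ball, and that is our main difficulty.

Our proof borrows several ideas: halving from [15], coordinatewise medians from Indyk [16], random isolation from [17, 18], exponential shifts from Miller, Peng and Xu [19], and nearest neighbour search after random projection from [20]. The smooth cutoffs are of Ingham's type [21], and truncating their products by total degree is in the spirit of Sherstov [22].

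## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^D$ be compact, with diameter at most $1$ in the Euclidean norm $|\cdot|$. Let $N(\delta)$ be the largest size of a subset whose points are more than $\delta$ apart. We call such a largest subset a *$\delta$-net*. The closed $\delta$-balls around it cover $\mathcal X$.

**Additive functions.** Let $\mathcal A_d$ consist of the functions $\sum_{|S|\le d}F_S(x_S)$, where $S\subset\{1,\dots,D\}$ and each $F_S$ is Borel and locally bounded. It contains all polynomials of degree at most $d$, and $\mathcal A_d\cdot\mathcal A_{d'}\subset\mathcal A_{d+d'}$.

**Smoothness.** Fix $s>0$ and put $r=\lceil s\rceil-1$. The Hölder class $\Sigma(s)$ consists of the $f\in C^r(\mathbb R^D)$ such that, for all unit vectors $v$,
$$|\partial_v^jf|\le1\quad(0\le j\le r),\qquad |\partial_v^rf(x)-\partial_v^rf(y)|\le|x-y|^{s-r}.$$

**Risk.** We observe $Y_i=f(X_i)+\epsilon_i$, where the $X_i$ are i.i.d. from a design $P$ on $\mathcal X$ and the $\epsilon_i$ are independent standard normal errors. The minimax risk of the domain is
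$$R_n(\mathcal X)=\sup_P\ \inf_{\hat f}\ \sup_{f\in\Sigma(s)}\mathbb E\|\hat f-f\|_{L_2(P)}^2 .$$
Define $R_{n,d}(\mathcal X)$ in the same way, with $\hat f$ required to take values in $\mathcal A_d$. We also write
$$\delta_n=\inf\{\delta\in(0,1]:N(\delta)\le n\delta^{2s}\},\qquad \Gamma(t)=(2+\log t)^5\log(2+\log t).$$
The constant $C$ may change between lines and depends at most on $s$.

## 3 Additive Partitions of Unity

We first define a smoothed partition estimator, and then make its weights additive. Fix $\delta\in(0,1]$ and a $\delta$-net $\mathcal C$ of size $N$, whose points we call *centres*. Let $U\supset\mathcal X$ be the union of the closed $\delta$-balls around them. Put $q=\lceil2s\rceil$ and take an integer
$$\ell\ge\max\{4q,\ \log N,\ \log(1/\delta)\}.\tag{1}$$

Let $G$ be an $\ell\times D$ standard Gaussian matrix. Independently, let $\xi\in\mathbb R^\ell$ have i.i.d. coordinates with density proportional to $\big(\sin(\tfrac u{2q+2})/u\big)^{2q+2}$. This density has a finite moment of order $2q$, and its Fourier transform is supported in $[-1,1]$. Breaking ties in a fixed order, set
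$$J(x)=\operatorname*{argmin}_{c\in\mathcal C}|G(x-c)+\delta\xi|,\qquad w_c(x)=\mathbb P(J(x)=c).$$

**Lemma 1.** *For $x\in U$ and $0<t\le2s$, we have $\sum_cw_c(x)|x-c|^t\le C\delta^t$. Moreover, each $g=w_c$ is smooth and satisfies*
$$|\partial_v^jg(x)|\le\big(\ell(\ell+j)\big)^{j/2}(|v|/\delta)^j\qquad\text{for all }j\ge0\text{ and }x,v\in\mathbb R^D.\tag{2}$$

Theorem 2 below supplies additive functions $\varphi_c$ with $|\varphi_c-w_c|\le e^{-3\ell}$ on $U$. Give each observation an independent label $J_i$ drawn from the weights $w(X_i)$. Let $\bar Y_c$ be the mean response among observations with label $c$, or $0$ if there are none. Our estimator is
$$\hat f=\sum_{c\in\mathcal C}\bar Y_c\,\varphi_c.\tag{3}$$

### 3.1 The Median Tree

The functions $\varphi_c$ are built from first order tests. For $a\ne b$, let $\Pi$ clip each coordinate $x_j$ to the interval between $a_j$ and $b_j$, and define
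$$\tau_{a,b}(x)=\frac{\langle b-a,\ \Pi(x)-a\rangle}{|b-a|^2}.$$
This function lies in $\mathcal A_1$ and takes values in $[0,1]$. It equals $0$ at $a$ and $1$ at $b$, and it is Lipschitz with constant $1/|b-a|$.

If $\mu$ is a coordinatewise median of a finite set $V$, then for every $b\neq\mu$,
$$\frac1{|V|}\sum_{c\in V}\tau_{\mu,b}(c)\le\frac12.\tag{4}$$
Indeed, coordinate $j$ contributes at most $(b_j-\mu_j)^2/|b-\mu|^2$. It contributes nothing unless $c_j$ lies strictly on the same side of $\mu_j$ as $b_j$, which holds for at most half of $V$.

So every centre far from the median passes a stable test that many other centres fail. Recursing on this observation gives a *signed* partition of unity whose pieces are supported in small balls. We use it to glue together Taylor polynomials of $w_c$. The pieces can be very large, but by (2) neighbouring Taylor polynomials agree closely enough to compensate.

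### 3.2 Theoretical Analysis

**Theorem 2.** *Let $\ell\ge2$ be an integer and $e^{-\ell}\le\delta\le1$. Let $\mathcal C\subset\mathbb R^D$ have at most $e^\ell$ points and diameter at most $1$, and let $U$ be its closed $\delta$-neighbourhood. For every smooth $g$ satisfying (2), there is $F\in\mathcal A_d$ with*
$$\sup_U|F-g|\le e^{-3\ell},\qquad d\le C\ell^5\log\ell,$$
*where $C$ is an absolute constant.*

The proof is in Appendix A. The theorem also applies to ordinary kernel ridge regression with the kernel $e^{-|x-x'|^2/2h^2}$. A function in the unit ball of its RKHS satisfies $|\partial_v^jg|^2\le(2j-1)!!\,(|v|/h)^{2j}$, and hence (2) with $\delta=h$. Suppose that $1/n\le h\le1$, $N(h)\le n$, $|Y_i|\le n$, and the penalty coefficient is at least $n^{-2}$. The fitted function then has RKHS norm at most $n^2$. So this non-additive estimator is, on $\mathcal X$, within $1/n$ of an additive function of order $C\Gamma(n)$.

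Next we bound the approximation error for Hölder functions.

**Theorem 3.** *Let $\delta\in(0,1]$ and $d\ge C\,\Gamma(N(\delta)/\delta)$. There is a finite dimensional space $\mathcal V\subset\mathcal A_d$ such that*
$$\sup_{f\in\Sigma(s)}\ \inf_{F\in\mathcal V}\ \sup_{\mathcal X}|f-F|\le C\delta^s.$$

Taking $s=1$, two distributions on $\mathcal X$ with the same $d$-dimensional marginals are within $C\delta$ in $1$-Wasserstein distance. Our main result compares the approximation error with the statistical error.

**Theorem 4.** *For every $s>0$, $D$, $\mathcal X$ and $n$, and every $d\ge C\,\Gamma(n)$,*
$$R_n(\mathcal X)\le R_{n,d}(\mathcal X)\le C\,R_n(\mathcal X).$$
*If $s\le1$, both risks are within a constant factor of $\delta_n^{2s}$. In that case the estimator (3), with $\delta=\min(2\delta_n,1)$ and $\ell=\lceil C(1+\log n)\rceil$, attains this rate for all designs on $\mathcal X$ simultaneously.*

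Lemma 1 and Theorems 3 and 4 are proved in Appendix B. Finally, we show that the order must grow with $n$. When the packing numbers are controlled at all scales and $D$ is moderate, the lower bound is exact to first order.

**Theorem 5.** *Let $s\le1$, $m>0$ and $A\ge2$. Consider domains with $N(\varepsilon)\le A\varepsilon^{-m}$ for all $\varepsilon\le1$.*

1. *On each of them, an additive estimator of order at most*
$$\tfrac m{2s+m}\log_2n+\tfrac{3m}2\log_2D+m+\log_2(eA)$$
*has risk at most $4(1+A)\,n^{-2s/(2s+m)}$ for every design.*
2. *For each $D$, one of them satisfies $R_{n,d}(\mathcal X)\ge c_{m,s}\,2^{-2sd/m}$ for all $n$ and all $d<D$, where $c_{m,s}>0$.*

By the second part, attaining the rate requires $d\ge\min\{D,\ \frac m{2s+m}\log_2n-O(1)\}$. Since $m$ is arbitrary, for $s\le1$ the order in Theorem 4 cannot be reduced to $\gamma\log_2n$ for any $\gamma<1$. The proof is in Appendix C.

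### 3.3 Practical Considerations

**Unknown domain.** For $s\le1$ and $\delta\le1/2$, we may take $\mathcal C$ to be a $\delta$-net of $n$ independent unlabelled points and use radius $2\delta$. By exchangeability, a new point has no sample point within $\delta$ with probability at most $N(\delta)/(n+1)$. The bound $C(\delta^{2s}+N(\delta)/n)$ of Appendix B therefore persists if predictions are clipped to $[-1,1]$. Clipping is needed because $\varphi_c$ is uncontrolled outside $U$, and the clipped function need not be additive.

**Computation.** Predictions on $\mathcal X$ can be approximated by simulating $J(x)$. We do not give a polynomial time algorithm for the additive expansion itself, and our constants are large.

## 4 Examples

**Noisy low dimensional data.** Let $\mathcal M$ have packing numbers at most $A\varepsilon^{-m}$, and let $\mathcal X$ lie within distance $r_0$ of $\mathcal M$. Then $N(\delta)\le A(2/\delta)^m$ for $\delta\ge4r_0$. For $s\le1$, Theorem 4 gives risk
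$$O\big(n^{-2s/(2s+m)}+r_0^{2s}\big)$$
at order $C\Gamma(n)$, uniformly in $D$. The set $\mathcal M$ may lie in any position relative to the axes, and the perturbations may be adversarial. Such a domain can have interior points, so Theorem 5 does not apply with the same $m$.

**A single design.** Theorem 4 concerns the worst design on a domain. For one fixed design, concentration of measure can make regression easier than the packing numbers suggest. Additive models need not share this gain.

**Proposition 6.** *Let $s=1$ and $D\ge n$. There is a design on $\{0,D^{-1/2}\}^D$ whose minimax risk over $\Sigma(1)$ is at most $Cn^{-1/2}$, while every estimator in $\mathcal A_d$ with $1\le d\le\sqrt D/C$ has worst case risk at least $1/(Cd^2)$.*

The proof is in Appendix C.

## 5 Conclusion

Restricting the interaction order to a power of $\log n$ costs only a constant factor in minimax risk, on every domain and in every dimension. This answers the question of [1] for assumptions on the domain: additive models of growing order beat the classical lower bounds whenever any estimator can.

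The smallest order that works on all domains lies between a multiple of $\log n$ and a multiple of $\log^5n\,\log\log n$ when $s\le1$. We leave open whether $O(\log n)$ always suffices, and whether an efficiently computable additive kernel attains the same risk.

# Appendix

## A Proof of Theorem 2: Approximation on a Union of Balls

### A.1 Set up

Constants in this appendix are absolute. Write $N=|\mathcal C|$, $\eta=1/(200\ell)$ and $\rho=\delta/\eta$. Let $M\ge2$ be an integer to be chosen last, and put
$$H=\sum_{j\le M}\frac1j,\qquad K=\frac{eH}\eta,\qquad\omega(k)=\min(k/K,\,M).$$

For a function $F$ on $U$, define
$$\|F\|_*=\inf\Big\{\sum_{k\ge0}e^{\omega(k)}\sup_U|F_k|\ :\ F=\sum_kF_k\text{ on }U,\ F_k\in\mathcal A_k\Big\}.$$
Since $\omega$ is subadditive, $\|FF'\|_*\le\|F\|_*\|F'\|_*$. Dropping the terms with $k>MK$ gives
$$\inf_{F'\in\mathcal A_{\lfloor MK\rfloor}}\ \sup_U|F-F'|\le e^{-M}\|F\|_*.\tag{5}$$

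We use two lemmas, proved at the end of this appendix.

**Lemma 7.** *For each $\theta\in\mathbb R$ there is $\sigma_\theta:[0,1]\to[0,1]$ which equals $0$ for $t\le\theta-\eta$ and $1$ for $t\ge\theta+\eta$. It satisfies $\|\sigma_\theta\circ\tau\|_*\le CMK$ for every $\tau\in\mathcal A_1$ with values in $[0,1]$.*

**Lemma 8.** *Let $|V'|\le e^\ell$. For $b\in V'$, let $\tau_b:V'\to[0,1]$ satisfy $\tau_b(b)=1$. Given thresholds $\theta_b$, call $c\in V'$ isolated if there is $b$ with*
$$\tau_b(c)\ge\theta_b+2\eta,\qquad\tau_{b'}(c)\le\theta_{b'}-2\eta\quad\text{for all }b'\ne b.$$
*There are thresholds $\theta_b\ge0.85$ for which at least $\eta|V'|/40$ points are isolated.*

### A.2 A signed partition of unity

We build a rooted tree. Each node carries two subsets $(V,W)$ of $\mathcal C$, and the root carries $(\mathcal C,\emptyset)$. A centre is *alive* at a node if it lies in $V$ or within $2\rho$ of a point of $W$. Each edge carries a function, and we maintain two properties.

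- **(P1)** The functions on the edges leaving a node sum to $1$.
- **(P2)** If $c$ is alive at a node but not at one of its children, the function on that edge vanishes on the closed ball $B(c,\delta)$.

**Nodes with $V\ne\emptyset$.** Let $\mu$ be a coordinatewise median of $V$ and put $V'=\{c\in V:|c-\mu|>\rho\}$. If $V\setminus V'$ is non-empty, add one of its points to $W$. All children inherit the resulting $W$, so only centres in $V'$ can cease to be alive.

For $b\in V'$ put $\tau_b=\tau_{\mu,b}$. Take thresholds from Lemma 8 and set $Q_b=\sigma_{\theta_b}\circ\tau_b$. Create the following children.

- For each $b\in V'$, a child with $V_b=\{c\in V':\tau_b(c)\ge3/4\}$ and edge function $Q_b$.
- One further child, whose set $V_0$ consists of the non-isolated points of $V'$, with edge function $1-\sum_bQ_b$.

Property (P1) is clear. For (P2), let $c\in V'$ and $x\in B(c,\delta)$. Then $|\tau_b(x)-\tau_b(c)|\le\delta/\rho=\eta$ for every $b$. If $c\notin V_b$, then $\tau_b(x)<3/4+\eta\le\theta_b-\eta$, so $Q_b(x)=0$. If $c\notin V_0$, then exactly one $Q_b(x)$ equals $1$ and the others equal $0$, so $1-\sum_bQ_b(x)=0$.

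By (4) and Markov's inequality, $|V_b|\le\frac23|V|$. By Lemma 8, $|V_0|\le(1-\eta/40)|V|$. Hence along every path $V$ becomes empty within $40\ell/\eta=8000\ell^2$ steps, and at that point $|W|\le8000\ell^2$.

**Nodes with $V=\emptyset$.** If there are $a,a'\in W$ with $|a-a'|>12\rho$, choose one such pair and put $Q=\sigma_{1/2}\circ\tau_{a,a'}$. Create a child $(\emptyset,W\setminus\{a\})$ with edge function $Q$, and a child $(\emptyset,W\setminus\{a'\})$ with edge function $1-Q$. We have $\tau_{a,a'}\le1/4$ on $B(a,3\rho)$ and $\tau_{a,a'}\ge3/4$ on $B(a',3\rho)$. As $\delta\le\rho$, this gives (P2).

If there is no such pair, the node is a leaf $\lambda$. Label it by a point $a_\lambda\in W$, or by any centre if $W$ is empty. Every centre alive at $\lambda$ is within $14\rho$ of $a_\lambda$.

**The partition.** The tree has depth at most $L=16000\ell^2$. Let $\Psi_\lambda$ be the product of the edge functions on the path to $\lambda$. By (P1) and (P2), for $x\in U$,
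$$\sum_\lambda\Psi_\lambda(x)=1,\qquad\Psi_\lambda(x)\ne0\ \Longrightarrow\ |x-a_\lambda|\le15\rho=3000\,\ell\delta.\tag{6}$$
At each node, the absolute values of the outgoing edge functions sum to at most $1+2N$. By Lemma 7, their $*$-norms sum to at most $1+CNMK$. Therefore
$$\sum_\lambda|\Psi_\lambda(x)|\le(1+2N)^L\le e^{C\ell^3},\qquad\sum_\lambda\|\Psi_\lambda\|_*\le(1+CNMK)^L.\tag{7}$$
The first bound does not depend on $M$. This allows us to fix the degree of the local polynomials before choosing $M$.

### A.3 Gluing and truncation

Let $T_a$ be the Taylor polynomial of $g$ at $a$ of degree $p-1$, where $p\ge\ell$. By (2) and $p!\ge(p/e)^p$,
$$|T_a(x)-g(x)|\le\Big(4\sqrt{\ell/p}\ \frac{|x-a|}\delta\Big)^p.\tag{8}$$
Take $p=C_1\ell^3$ for a large integer $C_1$. The right side of (8) is then at most $e^{-p}$ when $|x-a|\le3000\ell\delta$. It is at most $e^{p\ell}$ for all $x\in U$ and $a\in\mathcal C$, since then $|x-a|\le2$.

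Put $F^\circ=\sum_\lambda\Psi_\lambda T_{a_\lambda}$. By (6) and (7), on $U$ we have
$$|F^\circ-g|\le\sum_\lambda|\Psi_\lambda|\,|T_{a_\lambda}-g|\le e^{C\ell^3-p}\le e^{-4\ell},$$
provided $C_1$ is large enough. Fix such a $C_1$.

Since $|g|\le1$ and $\omega(p)\le p$, we have $\|T_a\|_*\le e^p(1+e^{p\ell})$. Together with (7) and $K\le C\ell M$, this gives
$$\|F^\circ\|_*\le\exp\big(C(\ell^4+\ell^2\log M)\big),$$
with $C$ independent of $M$. Choose $M=C_2\ell^4$, with $C_2$ so large that the exponent is at most $M-4\ell$. By (5), some $F\in\mathcal A_{\lfloor MK\rfloor}$ is within $2e^{-4\ell}$ of $F^\circ$ on $U$. Thus $|F-g|\le3e^{-4\ell}\le e^{-3\ell}$ on $U$. Finally, $MK\le C\ell^5\log\ell$. ∎

### Proofs of Technical Lemmas

**Proof of Lemma 7.** Let $S=\sum_{j\le M}\eta S_j/(jH)$, where the $S_j$ are independent and uniform on $[-1,1]$. Then $S$ is symmetric and $|S|\le\eta$. Writing $t=(1+\cos u)/2$, define
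$$\sigma_\theta(t)=\mathbb P\Big(\frac{1+\cos(u+S)}2\ge\theta\Big).$$
The right side is continuous, even and $2\pi$-periodic in $u$, so $\sigma_\theta$ is well defined. It takes the required values because cosine is $1$-Lipschitz.

As a function of $u$, it is the convolution of an indicator with the law of $S$. Its cosine coefficients therefore satisfy
$$|\alpha_k|\le2\,|\mathbb Ee^{ikS}|\le2\prod_{j\le M}\min\Big(1,\frac{jK}{ek}\Big).$$
For $k\le MK$, at least $\lfloor k/K\rfloor$ factors are at most $1/e$, so $|\alpha_k|e^{\omega(k)}\le2e$. For $k>MK$, every factor is at most $MK/(ek)$, so $|\alpha_k|e^{\omega(k)}\le2(MK/k)^2$. Hence $\sum_k|\alpha_k|e^{\omega(k)}\le CMK$.

Now $\cos ku$ is a polynomial of degree $k$ in $t$, bounded by $1$ on $[0,1]$. Substituting $t=\tau(x)$ gives the norm bound. ∎

**Proof of Lemma 8.** Let $E_b$ be independent standard exponential variables, and let $t$ be independent and uniform on $[0.9,1.1]$. Put $\theta_b=t-\eta E_b$. The event $\mathcal E=\{\max_bE_b\le10\ell\}$ has probability at least $1-e^{-9}$. On $\mathcal E$ we have $\eta E_b\le0.05$, and so $\theta_b\ge0.85$.

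Fix $c\in V'$ and give each $b$ the score $\tau_b(c)+\eta E_b$. We have $\mathbb P(E_b\ge u+5)\ge e^{-5}\,\mathbb P(E_b\ge u)$ for all real $u$. Conditioning on the other scores and summing over $b$ shows that, with probability at least $e^{-5}$, the top score $z$ exceeds every other score by at least $5\eta$.

If this happens and $t\in[z-3\eta,z-2\eta]$, then $c$ is isolated. On $\mathcal E$ we have $z\in[1,1.05]$, because $\tau_c(c)=1$. So the condition on $t$ has conditional probability $5\eta$, and
$$\mathbb P(\mathcal E\text{ holds and }c\text{ is isolated})\ge5\eta(e^{-5}-e^{-9})\ge\eta/40.$$
Summing over $c$, some outcome in $\mathcal E$ isolates at least $\eta|V'|/40$ points. ∎

## B Proofs of Theorems 3 and 4: Minimax Optimality

We use the following standard bound for partition estimators [12]. It is proved at the end of this appendix, together with Lemma 1.

**Lemma 9.** *Let $|f|\le1$. Suppose each point $X$ receives a possibly random label $J$ from a set of size $N$, independently of the noise and of the other points. For a new labelled point and any constants $u_c$,*
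$$\mathbb E(\bar Y_J-f(X))^2\le\mathbb E(u_J-f(X))^2+4N/n.$$

### B.1 Approximation (Proof of Theorem 3)

Take $\ell\le C(2+\log(N(\delta)/\delta))$ satisfying (1) and $e^{-2\ell}\le\delta^s$. Lemma 1 and Theorem 2 give functions $\varphi_c$ of order at most $C\ell^5\log\ell$ with
$$\sum_c|\varphi_c-w_c|\le Ne^{-3\ell}\le e^{-2\ell}\quad\text{on }\mathcal X.\tag{9}$$
Let $\mathcal V$ be spanned by the products of the $\varphi_c$ with polynomials of degree at most $r$. This raises the order by at most $r$.

For $f\in\Sigma(s)$, let $P_c$ be its Taylor polynomial of degree $r$ at $c$. On $\mathcal X$ we have $|f(x)-P_c(x)|\le|x-c|^s$, and hence $|P_c|\le2$. By Lemma 1 and (9),
$$\Big|f(x)-\sum_c\varphi_c(x)P_c(x)\Big|\le\sum_cw_c(x)|x-c|^s+2e^{-2\ell}\le C\delta^s.\qquad∎$$

### B.2 Estimation (Proof of Theorem 4)

**Lower bound.** Put $\delta=\delta_n/2$, so that a $\delta$-net $\mathcal C$ has size $N>n\delta^{2s}$. Let $P$ be uniform on $\mathcal C$. Fix a smooth function $\beta$ with $\beta(0)=1$ that vanishes on $[1,\infty)$. For signs $z_c$, let
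$$f_z(x)=a\sum_cz_c\,\beta(4|x-c|^2/\delta^2),\qquad a=c_s\delta^s.$$
The summands have disjoint supports. For $j\le r+1$, their derivatives of order $j$ in unit directions are at most $Ca\delta^{-j}$, uniformly in $D$. Thus $f_z\in\Sigma(s)$ for a small enough $c_s\le1/2$.

Flipping one sign gives Kullback–Leibler divergence $2na^2/N\le1/2$, and hence total variation distance at most $1/2$. Under uniform random signs, any estimator therefore has the wrong sign at a given centre with probability at least $1/4$. It follows that
$$R_n(\mathcal X)\ge a^2/4\ge\delta_n^{2s}/C.\tag{10}$$

**Upper bound.** Now put $\delta=\min(2\delta_n,1)$. Since $N(\cdot)$ is non-increasing and $N(1)=1$, we have $N(\delta)\le n\delta^{2s}\le n$ and $\delta\ge n^{-1/(2s)}$. So the space $\mathcal V$ of Theorem 3 has order at most $C\Gamma(n)$.

Given $P$, let $\pi$ be the orthogonal projection onto $\mathcal V$ in $L_2(P)$. For any estimator $\tilde f$,
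$$\|\pi\tilde f-f\|^2=\|\pi(\tilde f-f)\|^2+\|\pi f-f\|^2\le\|\tilde f-f\|^2+C\delta^{2s}.$$
Hence $R_{n,d}\le R_n+C\delta_n^{2s}$, which is at most $CR_n$ by (10).

**The case $s\le1$.** The stated $\ell$ satisfies (1) and $\ell\ge\log n$. Apply Jensen's inequality, Lemma 9 with $u_c=f(c)$, and Lemma 1 to obtain
$$\mathbb E\Big(\sum_cw_c(X)\bar Y_c-f(X)\Big)^2\le\mathbb E|J-X|^{2s}+\frac{4N(\delta)}n\le C\delta^{2s}+\frac{4N(\delta)}n.$$
By (9), replacing $w_c$ by $\varphi_c$ changes each prediction by at most $n^{-2}\max_i|Y_i|$. The mean square of this change is at most $2n^{-3}$. So (3) has risk at most $C\delta_n^{2s}$ for every $P$, which matches (10). ∎

### Proofs of Technical Lemmas

**Proof of Lemma 1.** Fix $x\in U$ and $c_0\in\mathcal C$ with $|x-c_0|\le\delta$. The moment bound is trivial if $\mathcal C=\{x\}$. Otherwise let
$$\kappa=\min_{c\ne x}\frac{|G(x-c)|}{\sqrt\ell\,|x-c|}.$$
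The definition of $J=J(x)$ and the triangle inequality give
$$|x-J|\le\kappa^{-1}\,\frac{|G(x-c_0)|+2\delta|\xi|}{\sqrt\ell}.$$
The $2q$-th moment of the fraction is at most $C\delta^{2q}$, by Jensen's inequality over the $\ell$ coordinates.

The Chernoff bound $\mathbb P(\chi_\ell^2\le t^2\ell)\le(\sqrt e\,t)^\ell$ and $N\le e^\ell$ give $\mathbb P(\kappa\le t)\le(e^{3/2}t)^\ell$. Since $\ell\ge4q$, this implies $\mathbb E\kappa^{-2q}\le C$. By Cauchy–Schwarz, $\mathbb E|x-J|^q\le C\delta^q$. The lower moments follow from Jensen's inequality.

For (2), fix $G$. Let $h_G(y)$ be the probability over $\xi$ that $c$ is the selected minimiser of $|y+\delta\xi-Gc|$. This is the convolution of an indicator with the density of $\delta\xi$. So $|h_G|\le1$, and its Fourier transform is supported in $[-1/\delta,1/\delta]^\ell$.

Bernstein's inequality states that any bounded function $h$ with such a spectrum satisfies $\|\partial_ih\|_\infty\le\|h\|_\infty/\delta$. Iterating gives $|\partial_u^jh_G|\le(\sqrt\ell\,|u|/\delta)^j$. Finally, $w_c(x)=\mathbb E\,h_G(Gx)$ and
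$$\mathbb E|Gv|^j\le|v|^j\Big(\prod_{i=0}^{j-1}(\ell+2i)\Big)^{1/2}\le|v|^j(\ell+j)^{j/2}.$$
Differentiating under the expectation proves (2). ∎

**Proof of Lemma 9.** Let $p_c=\mathbb P(J=c)$ and $\mu_c=\mathbb E[f(X)\mid J=c]$. The left side equals
$$\mathbb E(\mu_J-f(X))^2+\sum_cp_c\,\mathbb E(\bar Y_c-\mu_c)^2,$$
and the first term is at most $\mathbb E(u_J-f(X))^2$.

Given the number $n_c$ of observations with label $c$, the mean of $(\bar Y_c-\mu_c)^2$ is at most $2/n_c$, or at most $1$ if $n_c=0$. Both are at most $4/(n_c+1)$. Since $n_c$ is binomial, $\mathbb E(n_c+1)^{-1}\le1/(np_c)$. ∎

## C Proofs of Theorem 5 and Proposition 6: The Necessary Order

**Proof of Theorem 5, part 1.** We first recall why every function on fewer than $2^{d+1}$ points agrees with an element of $\mathcal A_d$. By duality, it suffices to show that a non-zero finitely supported signed measure annihilating $\mathcal A_d$ has at least $2^{d+1}$ atoms. It has total mass zero, so it has at least two atoms. This settles $d=0$. For $d\ge1$, take a coordinate in which two atoms differ. The restrictions of the measure to the two corresponding slices are non-zero and annihilate $\mathcal A_{d-1}$, so induction applies.

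Put $\delta=n^{-1/(2s+m)}$, $h=\delta/\sqrt D$ and $\varepsilon=h/(2D)$. Shift a grid of mesh $h$ uniformly and independently in each coordinate. A ball of radius $\varepsilon$ meets at most $(1+2\varepsilon/h)^D\le e$ cells in expectation. So for some shift, $\mathcal X$ meets at most $eA(2D^{3/2}/\delta)^m$ cells. Each coordinate of the cell index depends on one coordinate of $x$. By the previous paragraph, any function of the cell is therefore additive on $\mathcal X$, with the stated order.

Label each occupied cell by a point of a $\delta$-net lying within $\delta$ of that cell. Then $|X-J|\le2\delta$. By Lemma 9, the estimator $\bar Y_J$ has risk at most $(2\delta)^{2s}+4A\delta^{-m}/n\le4(1+A)\delta^{2s}$. ∎

**Proof of Theorem 5, part 2.** Let $a_j=a\,2^{-j/m}$, with $a$ chosen so that $4\sum_{j\ge1}a_j^2=1$. Take $\mathcal X=\prod_{j\le D}\{\pm a_j\}$. Points that agree in their first $i$ coordinates are within $2^{-i/m}$ of each other. Hence $N(\varepsilon)\le2\varepsilon^{-m}$.

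The function
$$f(x)=\tfrac12a_{d+1}^s\prod_{j\le d+1}\operatorname{sign}(x_j)$$
is $s$-Hölder on $\mathcal X$ with constant $1$. By McShane extension and clipping, it extends to an element of $\Sigma(s)$. Under the uniform design it is orthogonal to $\mathcal A_d$. So every estimator in $\mathcal A_d$ has risk at least $a_{d+1}^{2s}/4$. ∎

**Proof of Proposition 6.** Let $Z$ be uniform on $[0,1]$. Given $Z$, let $B_1,\dots,B_D$ be independent Bernoulli$(Z)$ variables with average $\bar B$. Put $X=B/\sqrt D$.

Condition on $Z$. The Hamming distance from $B$ to a set of probability at least $1/2$ has variance at most $D/4$, by the Efron–Stein inequality. It vanishes with probability at least $1/2$, so its mean is at most $\sqrt D$. Apply this to the sets where $f\in\Sigma(1)$ is at most, and at least, its conditional median. This gives $\operatorname{Var}(f(X)\mid Z)\le2/\sqrt D$.

By monotone coupling, $g(z)=\mathbb E[f(X)\mid Z=z]$ satisfies $|g(z)-g(z')|^2\le|z-z'|$. Therefore $\mathbb E(f(X)-g(\bar B))^2\le C/\sqrt D$. Label each point by the position of $\bar B$ among $\lceil\sqrt n\rceil$ equal bins. Lemma 9 then gives risk at most $Cn^{-1/2}$.

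For the lower bound we use Minsky–Papert symmetrisation: if $F\in\mathcal A_d$, then $\mathbb E[F(X)\mid Z]$ is a polynomial in $Z$ of degree at most $d$. The functions $\sqrt2\cos(\pi kz)$ for $1\le k\le2d+2$ are orthonormal. So one of them has squared distance at least $1/2$ from these polynomials.

For that $k$, the function $f=\cos(\pi k\bar B)/(\pi k)$ lies in $\Sigma(1)$. Its conditional mean is within $D^{-1/2}$ of $\cos(\pi kZ)/(\pi k)$. Hence
$$\|F-f\|_{L_2(P)}\ge\frac1{4\pi(d+1)}-\frac1{\sqrt D}\qquad\text{for all }F\in\mathcal A_d.\qquad∎$$
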